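# Hardness of tolerance analysis in linear programming: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an optimal solution of a linear program is given. Its maximal tolerance is the largest amount by which all objective function coefficients may move, simultaneously and independently, without the solution losing its optimality. Hladík proved that it is NP-hard to decide whether this tolerance is at most one. We give a short proof that uses only the NP-hardness of the maximum cut problem. To each graph we assign a linear program whose maximal tolerance is an explicit fraction, with the size of a maximum cut appearing in the denominator. The same formula shows that the problem is strongly NP-hard, even if the constraint matrix is totally unimodular and the optimal solution is unique.

**Keywords:** *Linear programming, tolerance analysis, NP-hardness, maximum cut.*

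**Notation**

| | |
|---|---|
| $e$ | the all-ones vector |
| $I$ | the identity matrix |
| $\lvert z\rvert$ | the vector with components $\lvert z_i\rvert$ |
| $\lVert z\rVert_1$ | the sum of the components of $\lvert z\rvert$ |

## 1 Introduction

The costs in a linear program are seldom known exactly, so one asks how large an error an optimal solution can withstand. Wendell [11] measured this by a single number, the maximal tolerance. It is easy to calculate from an explicit list of inequalities describing the cost vectors for which the solution is optimal. For a degenerate solution, however, this list may be exponentially long. Hladík [4, Theorem 3] showed that the problem is NP-hard in general. Testing optimality for all costs from prescribed intervals is likewise co-NP-complete [5].

The proof in [4], which is the simplest one we know of, is the last link in a chain of reductions. Rohn [8] reduced the maximum cut problem to computing the $(\infty,1)$-norm of special positive definite matrices. Inverting these matrices gives the hardness of solving $|Mx|\le e$, $e^T|x|\ge 1$; see [1, Theorem 2.3]. A variant with a strict inequality is stated without proof in [4, Lemma 1]. That system is then homogenized, equipped with slack variables, and shifted by a sufficiently large constant. The case of tolerance exactly one is treated separately.

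In this paper we go from a graph to a linear program in one step and calculate the tolerance exactly. The matrix norm, the matrix inversion, the absolute value system, the large constant and the case distinctions are not needed.

The ingredients have been used before. The description of tolerances by the 1-norm appears in [4], as does a homogenizing variable. That description is also standard for stability radii; see Sotskov, Leontev & Gordeev [10] and Friedlander [2]. Hardness of maximizing the 1-norm over a polytope is due to Mangasarian & Shiau [7]. The construction closest to ours is that of Kasperski & Zieliński [6, Section 2] for minmax regret linear programming. They also maximize $\sum|y_i-y_j|$ over a cube of variable side, by the convexity argument used below. They do not consider tolerances, and their vertex variables have fixed costs, whereas here every cost must be allowed to move by the same amount. Our contribution is to place the optimal solution at the point where the cube collapses, and to observe that the vertex variables and their slacks then contribute only a fixed multiple of the side to the 1-norm.

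Section 2 states the problem. Section 3.1 contains the proof, and Section 3.2 lists some by-products.

## 2 Maximal tolerance

Let $x^*$ be an optimal solution of

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge 0. \tag{1}$$

The input consists of the rational data $A,b,c,x^*$. A number $\delta\ge0$ is an *admissible tolerance* if $x^*$ stays optimal whenever $c$ is replaced by a vector $\gamma$ with $|\gamma-c|\le\delta e$. The *maximal tolerance* $\delta^*$ is the supremum of the admissible ones. Thus all tolerance rates equal one, as in [4, Theorem 3]. Hardness of this special case implies hardness when the rates are part of the input.

For any vector $z$, the least value of $\gamma^Tz$ over $|\gamma-c|\le\delta e$ is $c^Tz-\delta\|z\|_1$, attained at $\gamma_i=c_i-\delta\operatorname{sgn}(z_i)$. Taking $z=x-x^*$, we see that $\delta$ is admissible iff

$$\delta\,\|x-x^*\|_1\le c^T(x-x^*)\quad\text{for every feasible }x. \tag{2}$$

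## 3 Complexity

### 3.1 Reduction from maximum cut

Let $G=(V,E)$ be a simple graph. The *cut* of a set $S\subseteq V$ consists of the edges with exactly one end in $S$. Denote by $\mu$ the largest number of edges in a cut. We number the vertices and write each edge once, as $ij$ with $i<j$. The only result that the proof takes from the literature is the following.

**Theorem 1** (Garey, Johnson & Stockmeyer [3])**.** *Given a simple graph $G$ and a positive integer $k$, it is NP-complete to decide whether $\mu\ge k$.*

**Theorem 2** (Hladík [4])**.** *Given a linear program (1) and an optimal solution $x^*$, it is NP-hard to decide whether $\delta^*\le1$.*

*Proof.* Given $G$ and $k$, put $p:=|V|+1$ and form, in polynomial time, the following program in the variables $x=(t,y,u,w)$:

$$\begin{aligned}
\min\ (p+k)\,t\quad\text{subject to}\quad y_i+u_i&=t, && i\in V,\\
y_i-y_j+w_{ij}&=1, && ij\in E,\\
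t,y,u,w&\ge0.
\end{aligned} \tag{3}$$

The only feasible point with $t=0$ is $x^*:=(0,0,0,e)$, so it is the unique optimal solution.

Every feasible $x$ satisfies

$$\begin{aligned}
\|x-x^*\|_1&=t+\sum_{i\in V}(y_i+u_i)+\sum_{ij\in E}|w_{ij}-1|\\
&=p\,t+\sum_{ij\in E}|y_i-y_j|\ \le\ (p+\mu)\,t.
\end{aligned} \tag{4}$$

For the inequality, note that $y$ lies in the cube $[0,t]^V$. The last sum is convex in $y$, so it is largest at a vertex of the cube, and there it equals $t$ times the size of a cut.

Equality holds in (4) if $t=1$ and $y$ is the 0–1 vector of a set $S$ with a maximum cut. This choice is feasible, because it gives $u_i=1-y_i\ge0$ and $w_{ij}=1-y_i+y_j\ge0$.

Since $c^T(x-x^*)=(p+k)\,t$, condition (2) therefore holds iff $\delta(p+\mu)\le p+k$. That is,

$$\delta^*=\frac{p+k}{p+\mu}. \tag{5}$$

Hence $\delta^*\le1$ iff $\mu\ge k$, and Theorem 1 applies. $\square$

**Example 1.** Let $G$ be the triangle on $\{1,2,3\}$ and $k=3$. Then $p=4$ and $\mu=2$, so $\delta^*=\frac76$. The set $S=\{1\}$ gives the feasible point $x$ with

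$$t=1,\quad y=(1,0,0),\quad u=(0,1,1),\quad (w_{12},w_{13},w_{23})=(0,0,1).$$

Lower the costs of $t,y_1,u_2,u_3$ by $\delta$, and raise those of $w_{12},w_{13}$ by $\delta$. Then $\gamma^T(x-x^*)=7-6\delta$, so $x$ is better than $x^*$ as soon as $\delta>\frac76$.

### 3.2 Special cases and variants

The programs (3) have a very restricted form, which strengthens the theorem.

**Proposition 1.** *Deciding whether $\delta^*\le1$ is strongly NP-hard, and so is deciding whether $\delta^*<1$. Both claims hold even if $A$ is totally unimodular, $b$ and $x^*$ are 0–1 vectors, $c$ has one nonzero component, and $x^*$ is the unique optimal solution.*

*Proof.* We may suppose that $k\le|E|$. Then all data in (3) are integers of absolute value at most $|V|+|E|+1$, and $b$, $c$, $x^*$ have the stated properties.

After moving $t$ to the left-hand side, we have $A=(N\ \ I)$, where $N$ corresponds to $(t,y)$ and $I$ to $(u,w)$. Each row of $N$ has one entry $1$, one entry $-1$, and zeros elsewhere. So $N^T$ is the incidence matrix of a directed graph. Such a matrix is totally unimodular, and this property is preserved by transposing and by appending an identity matrix [9, Chapter 19].

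For the strict inequality, use $k-1$ instead of $k$ in (3). Then (5) reads $\delta^*=(p+k-1)/(p+\mu)$, which is less than one iff $\mu\ge k$. $\square$

**Remark 1.** By (2), the number $1$ is admissible iff $\delta^*\ge1$. Hence it is co-NP-hard to test whether $x^*$ is optimal for all $\gamma$ with $c-e\le\gamma\le c+e$. This recovers the single-objective hardness result of [5], now under the restrictions of Proposition 1.

**Remark 2.** The number $\delta^*$ depends on the feasible set and not on its description. Writing each equation of (3) as two inequalities, we obtain Theorem 2 for constraints of the form $Fx\le f$ as well, as in [4, Remark 3].
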